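\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.9cm, right=2.9cm, top=2.9cm, bottom=2.9cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
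\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}

\title{Uniqueness of sampled STFT phase retrieval for functions with one-sided spectrum and
windows with a regular tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The magnitudes of the short-time Fourier transform (STFT) on a lattice never determine all
square-integrable signals. For suitable windows, they are known to determine bandlimited signals
when the lattice is adapted to the bandwidth. We show that a bound on \emph{one side} of the
spectrum is enough and that \emph{no density condition} is needed. Suppose that the Fourier
transform of the window has a regular tail, which means, roughly, that it is eventually analytic
and log-concave, and decays faster than exponentially but not faster than a Gaussian. (The Gaussian
and all Hermite functions qualify.) Then every lattice without non-zero points on the frequency
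axis, however sparse, determines all signals with spectrum bounded from below up to global phase.
This extends to mixed states of any rank and to irregular sampling sets satisfying a Beurling-type
condition. For the Gaussian window, we classify in every dimension the lattices that determine all
signals with spectrum in a given open convex set containing no line. For the same window on the
real line, we show that no lattice determines all signals with a prescribed bounded spectral gap.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In audio processing and in ptychography, one records the magnitude of a short-time Fourier
transform on a discrete set, usually a lattice, and wants to recover the underlying signal.
Alaifari and Wellershoff \cite{AW21} proved a first uniqueness theorem for such data: for real
windows whose Fourier transform is almost everywhere non-zero on $(-B,B)$, real signals with
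spectrum in $[-B,B]$ are determined up to sign by the magnitudes on
$\frac{1}{4B}\bbZ \times \{0\}$. They then asked whether some lattice works without any assumption
on the signal. The answer is negative for the Gaussian window \cite{AW22} and, by a theorem of
Grohs and Liehr \cite{GL22}, for every window. This leaves two questions. How much of the
bandlimitation is really needed? And which lattices can be used?

\vspace{5pt}
\noindent
For the Gaussian window, complex bandlimited signals are determined on rectangular lattices with
time step $\frac{1}{4B}$ \cite{GL23,W21}, and two frequency bins suffice \cite{W22}. Grohs, Liehr
and Shafkulovska \cite{GLS22} treat further analytic windows, among them the Hermite functions, in
all dimensions. In these results the spectrum (or, dually, the support) is compact, and the lattice
has to be refined as the bandwidth grows. There are also lattice results for Gaussian
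shift-invariant spaces \cite{GL23} and for signals whose Bargmann transform has exponential type
\cite{W25}. If lattices are abandoned, then all of $L^2$ can be recovered: from unions of perturbed
lattices for the Gaussian \cite{GLR23}, and from certain uniformly discrete sets, constructed
probabilistically, for polynomial multiples of the Gaussian \cite{DGLT26}.

\vspace{5pt}
\noindent
Here we consider signals whose spectrum is only bounded from below. This class contains the
analytic representation of every real signal of finite energy, and its Fourier dual contains every
causal signal. No sampling rate is attached to it, and for the Gaussian window every rectangular
lattice fails. We prove that, for the Gaussian and a large class of other windows, almost every
lattice succeeds, regardless of its density. To our knowledge, this is new even for bandlimited
signals and the Gaussian window. Note that a typical lattice meets each horizontal and each
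vertical line in at most one point, so that one cannot apply sampling theorems to one variable at a
time.

\vspace{5pt}
\noindent
We now fix the notation and collect what we need. We write
$\hat f(\xi) = \int f(t) \rme^{-2\pi\rmi t\cdot\xi} \dd t$, and $\PW_\Omega$ for the space of
$f \in L^2(\bbR^d)$ with $\hat f = 0$ almost everywhere outside $\Omega \subset \bbR^d$. The STFT
with window $\phi \in L^2(\bbR^d)$ is
\[
    \calV_\phi f(x,\omega) := \int_{\bbR^d} f(t) \overline{\phi(t-x)} \rme^{-2\pi\rmi t\cdot\omega} \dd t
    = \rme^{-2\pi\rmi x\cdot\omega} \int_{\bbR^d} \hat f(\xi) \overline{\hat\phi(\xi-\omega)}
    \rme^{2\pi\rmi x\cdot\xi} \dd\xi .
\]
We say that $\Gamma \subset \bbR^{2d}$ \emph{determines} $\PW_\Omega$ if any two
$f,g \in \PW_\Omega$ with $\abs{\calV_\phi f} = \abs{\calV_\phi g}$ on $\Gamma$ satisfy
$f = \rme^{\rmi\alpha} g$ for some $\alpha \in \bbR$. The \emph{time projection} of $\Gamma$ is its
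image under $(x,\omega) \mapsto x$. Lattices always have full rank.

\vspace{5pt}
\noindent
Our uniqueness theorems are in fact linear. The \emph{spectrogram of a kernel}
$K \in L^2(\bbR^d \times \bbR^d)$ is the bounded continuous function
\[
    \calS_\phi K(x,\omega) := \iint K(\xi,\eta)\, \overline{\hat\phi(\xi-\omega)}\,
    \hat\phi(\eta-\omega)\, \rme^{2\pi\rmi x\cdot(\xi-\eta)} \dd\xi \dd\eta .
\]
For $K_f(\xi,\eta) := \hat f(\xi) \overline{\hat f(\eta)}$, we have
$\calS_\phi K_f = \abs{\calV_\phi f}^2$, and $K_f$ determines $f$ up to global phase. Thus, if
$K \mapsto \calS_\phi K|_\Gamma$ is injective on $L^2(\Omega\times\Omega)$, then $\Gamma$
determines $\PW_\Omega$. In that case the samples of $\sum_j \abs{\calV_\phi f_j}^2$ even determine
the \emph{mixed state} $\sum_j K_{f_j}$, for $f_j \in \PW_\Omega$ with
$\sum_j \norm{f_j}_2^2 < \infty$. Substituting $s = \xi-\eta$ gives
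\begin{equation}\label{eq:slices}
    \calS_\phi K(x,\omega) = \int k_\omega(s) \rme^{2\pi\rmi x\cdot s} \dd s, \qquad
    k_\omega(s) := \int K(\xi,\xi-s)\, \overline{\hat\phi(\xi-\omega)}\, \hat\phi(\xi-\omega-s) \dd\xi,
\end{equation}
with $k_\omega \in L^1(\bbR^d)$. The following statement on unsampled data is a standard variant of
the ambiguity function relation (cf.~\cite{AW21,GLS22}). It is proved in Appendix \ref{app:full}.

\begin{lemma}\label{lem:full}
Let $K \in L^2(\bbR^d\times\bbR^d)$ and $\calS_\phi K \equiv 0$. Then $K = 0$ in each of the
following cases:
\begin{enumerate}
    \item $\phi$ is a non-zero polynomial multiple of $\rme^{-\pi\abs{t}^2}$.
    \item $K$ has compact support and $\hat\phi \neq 0$ almost everywhere.
\end{enumerate}
\end{lemma}

\noindent
We also use two classical theorems.

\begin{theorem}[Phragm\'en--Lindel\"of, see \cite{Levin}]\label{thm:pl}
Let $g$ be holomorphic near a closed quadrant in $\bbC$, with $\abs{g(t)} \leq C\rme^{C\abs{t}}$
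there. If $g$ is bounded on the two boundary rays, then it is bounded in the quadrant.
\end{theorem}

\begin{theorem}[Logvinenko--Sereda, see \cite{Kovrijkine}]\label{thm:ls}
For $B,\ell > 0$ there is $c > 0$ with the following property. If a measurable set $E \subset \bbR$
meets every interval of length $\ell$ in a set of measure at least one, then
$\norm{w}_{L^2(E)} \geq c \norm{w}_2$ for all $w \in \PW_{[-B,B]}$.
\end{theorem}

\noindent
The idea of the proofs is this. Far below the edge of the spectrum, a suitably normalised
spectrogram is nearly bandlimited in time and nearly \emph{constant} in frequency. Samples taken at
different frequencies may therefore be pooled, and only their time projection matters. Since the
argument uses samples at which the spectrogram is extremely small, it says nothing about stability.

\paragraph{Outline}
In Section \ref{sec:sets}, we introduce \emph{transversal} sampling sets and prove two facts about
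holomorphic functions vanishing on them. Section \ref{sec:line} deals with signals on the real
line. It contains the main result, Theorem \ref{thm:main}: for windows with a regular tail,
transversal sets determine all signals and mixed states with spectrum in a half-line $[b,\infty)$
(Subsection \ref{ssec:main}). For bandlimited signals, we also treat windows whose Fourier
transform is analytic and extends boundedly to a half-plane (Subsection \ref{ssec:slow}). We then
show, for the Gaussian, that the missing half-line of frequencies cannot be replaced by a bounded
interval (Subsection \ref{ssec:gap}). In Section \ref{sec:several}, we prove uniqueness in every
dimension for polynomial multiples of the Gaussian and convex spectra without lines (Subsection
\ref{ssec:hermite}), and classify the lattices that work for the Gaussian (Subsection
\ref{ssec:classification}). Section \ref{sec:examples} is about particular windows.

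\section{Sampling sets}
\label{sec:sets}

\subsection{Transversal sets}

In this section, points of $\bbC^k \times \bbC^d$ are written $w = (x,y)$, where $k \geq 0$ and
$d \geq 1$, and the time projection is the projection onto $x$. For $\sigma > 0$, the
\emph{Bernstein space} $\calB_\sigma$ consists of the entire functions $g$ on $\bbC^k$ with
$\abs{g(x)} \leq C\rme^{\sigma\abs{\Im x}}$ for some $C$. The following definition is modelled on
Beurling's use of weak limits of translates in sampling theory \cite{Beurling}.

\begin{definition}
Let $\Gamma \subset \bbR^k\times\bbR^d$. The \emph{limit set} of $\Gamma$ along a sequence $(w_n)$
in $\bbR^k\times\bbR^d$ consists of the accumulation points of all sequences $(\gamma_n - w_n)$
with $\gamma_n \in \Gamma$. We call $\Gamma$ \emph{$\sigma$-transversal} if no non-zero function in
$\calB_\sigma$ vanishes on the time projection of a limit set of $\Gamma$. We call it
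\emph{transversal} if this holds for all $\sigma > 0$.
\end{definition}

\noindent
Both properties are preserved by translations and by the reflection $(x,y) \mapsto (x,-y)$.

\begin{lemma}\label{lem:criteria}
\begin{enumerate}
    \item A lattice in $\bbR^k\times\bbR^d$ with dense time projection is transversal.
    \item Let $k = d = 1$, let $a,R,\delta > 0$ and let $N$ be an integer with $N/a > \sigma/\pi$.
    Suppose that every translate of $[0,a]\times[0,R]$ contains $N$ points of $\Gamma$ whose time
    coordinates are at least $\delta$ apart. Then $\Gamma$ is $\sigma$-transversal.
\end{enumerate}
\end{lemma}

\begin{proof}
For a lattice $\Gamma$, we can choose $\gamma_n \in \Gamma$ such that $(\gamma_n - w_n)$ is
bounded. If $u$ is an accumulation point, then the limit set contains $u + \Gamma$, so its time
projection is dense.

In the second case, compactness shows that a limit set has $N$ points with distinct time
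coordinates in every translate of $[0,a]\times[0,R]$. Suppose that $0 \neq g \in \calB_\sigma$
vanishes on its time projection, and fix $D$ with $\sigma/\pi < D < N/a$. The number $n(t)$ of
zeros of $g$ of modulus at most $t$ is then at least $2Dt - O(1)$. This contradicts Jensen's
formula, which gives $\int_1^r n(t) t^{-1} \dd t \leq 2\sigma r/\pi + O(\log r)$.
\end{proof}

\subsection{Holomorphic functions vanishing on a transversal set}

The next lemma is the core of the paper. It says that a function on a large complex ball which has
exponential type $\sigma$ in $x$, is essentially bounded in $y$ and vanishes on a
$\sigma$-transversal set must be exponentially small at the centre.

\begin{lemma}\label{lem:core}
Let $c_n \in \bbR^{k+d}$, $r_n \to \infty$ and $0 < \epsilon_n \to 0$. Let $F_n$ be holomorphic in
the ball $\abs{w - c_n} < r_n$ in $\bbC^{k+d}$ and vanish at all points of $\Gamma$ in this ball.
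If
\[
    \abs{F_n(x,y)} \leq \rme^{\sigma\abs{\Im x} + \epsilon_n r_n} \quad \mbox{in the ball}
    \qquad \mbox{and} \qquad \abs{F_n(c_n)} \geq \rme^{-\epsilon_n r_n},
\]
then $\Gamma$ is not $\sigma$-transversal.
\end{lemma}

\begin{proof}
We write $r = r_n$, $\epsilon = \epsilon_n$ and $w\cdot w = \sum_j w_j^2$, and set
\[
    G_n(w) := F_n(c_n + w)\, \rme^{-12\epsilon\, w\cdot w/r}, \qquad \abs{w} < r.
\]
For real $w$ with $\abs{w} \geq r/2$, we have
$\abs{G_n(w)} \leq \rme^{-2\epsilon r} < \abs{G_n(0)}$. Hence the supremum $\mu_n$ of $\abs{G_n}$
over the real points of the ball is attained at some $w_n$ with $\abs{w_n} < r/2$, and
$\mu_n \geq \rme^{-\epsilon r}$. In the whole complex ball, we therefore have
\[
    \abs{G_n(w)} \leq \mu_n\, \rme^{\sigma\abs{\Im x} + 14\epsilon r}.
\]
Let $u$ be real with $\abs{u} < 3r/4$ and let $v = (v',v'') \in \bbR^k\times\bbR^d$ be a unit
vector. The function
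\[
    t \mapsto \log\left( \abs{G_n(u+tv)}/\mu_n \right) - \sigma\abs{v'} \Im t
\]
is subharmonic (or identically $-\infty$) near the half-disc $\abs{t} \leq r/4$, $\Im t \geq 0$. It
is at most $0$ on the diameter and at most $14\epsilon r$ on the arc. The harmonic measure of the
arc at $t = \rmi\tau$ is $\frac{4}{\pi}\arctan\frac{4\tau}{r} \leq \frac{16\tau}{\pi r}$, so the
function is at most $72\epsilon\tau$ at that point. Taking $u = w_n + \Re w$ and $\tau v = \Im w$,
we obtain
\[
    \abs{G_n(w_n + w)} \leq \mu_n\, \rme^{\sigma\abs{\Im x} + 72\epsilon_n\abs{\Im w}},
    \qquad \abs{w} < r_n/4.
\]
By Montel's theorem, a subsequence of $G_n(w_n + \cdot)/G_n(w_n)$ converges locally uniformly to an
entire function $H$ with $H(0) = 1$ and $\abs{H(x,y)} \leq \rme^{\sigma\abs{\Im x}}$. By
Liouville's theorem, $H$ does not depend on $y$. Thus $H(x,y) = g(x)$ with
$0 \neq g \in \calB_\sigma$. Finally, $H$ vanishes on the limit set of $\Gamma$ along the
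corresponding subsequence of $(c_n + w_n)$, so $g$ vanishes on the time projection of that set.
\end{proof}

\noindent
A first consequence is a uniqueness theorem in tube domains. For $k = 0$ and $d = 1$, it reduces to
a familiar special case of theorems of Blaschke and Carlson.

\begin{theorem}\label{thm:tube}
Let $\calC \subset \bbR^k\times\bbR^d$ be an open convex cone which meets $\{0\}\times\bbR^d$, and
let $G$ be bounded and holomorphic in $\{(x,y) : (\Im x, \Re y) \in \calC\}$. If $G$ vanishes at
all points of a transversal set $\Gamma$ that lie in this domain, then $G \equiv 0$.
\end{theorem}

\begin{proof}
Suppose that $G \not\equiv 0$ and $\abs{G} \leq 1$. For $(a,b) \in \calC$, let
\[
    M(a,b) := \log\sup\{ \abs{G(x,y)} : \Im x = a,\ \Re y = b \}.
\]
This is finite by the identity theorem, and convex by the three lines theorem. For $v \in \calC$,
the function $t \mapsto M(tv)$ is convex and non-positive on $(0,\infty)$. Its slopes therefore
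increase to the finite limit $h(v) := \lim_{t\to\infty} M(tv)/t \leq 0$, and
$M(v) \leq M(tv) + (1-t)h(v) \leq (1-t)h(v)$ for $0 < t < 1$. So $M \leq h$, and $h$ is convex and
positively homogeneous.

Let $\calC_0 := \{b : (0,b) \in \calC\}$. Choose a non-zero $e \in \calC_0$ at which
$b \mapsto h(0,b)$ is differentiable, with gradient $\ell$. By homogeneity, $h(0,e) = \ell\cdot e$.
Let $\sigma > 0$ be a Lipschitz constant for $h$ near $(0,e)$. For every $n \geq 1$ there is
$\delta_n > 0$ such that $h(a,b) \leq \ell\cdot b + \sigma\abs{a} + \delta_n/n$ whenever
$\abs{(a,b-e)} \leq 2\delta_n$. Hence $F(x,y) := G(x,y)\rme^{-\ell\cdot y}$ satisfies, for all
$t > 0$,
\begin{equation}\label{eq:tubeupper}
    \abs{F(x,y)} \leq \rme^{\sigma\abs{\Im x} + \delta_n t/n}
    \qquad \mbox{if } \abs{(\Im x, \Re y - te)} \leq 2\delta_n t.
\end{equation}

We claim that for every $\eta > 0$ there are $x_0 \in \bbR^k$ and $y_0 \in \calC_0$ such that
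$\abs{F(x_0,y_0+te)} \geq \rme^{-\eta t}$ for arbitrarily large $t$. Assume the contrary and put
$\kappa := \eta - \ell\cdot e > 0$. For $x_0 \in \bbR^k$ and $y_0 \in \calC_0 + \rmi\bbR^d$,
consider
\[
    g(t) := \frac{G(x_0,y_0+te)}{(1+t)^2} \quad (\Re t \geq 0), \qquad
    I(u) := \int_\bbR g(\rmi\tau) \rme^{\rmi u\tau} \dd\tau \quad (u \in \bbR).
\]
If $y_0$ is real, then $G(x_0,y_0+te)\rme^{\kappa t}$ is bounded on the positive and on the
imaginary axis, hence in the right half-plane by Theorem \ref{thm:pl}. Moving the line of
integration to the right shows that $I(u) = 0$ for $u \leq \kappa$. Since $I(u)$ is holomorphic in
$y_0$, this remains true for complex $y_0$. As $\abs{I} \leq \pi$, Cauchy's formula gives
\[
    \abs{g(t)} = \abs{ \frac{1}{2\pi} \int_\bbR \frac{g(\rmi\tau)}{t - \rmi\tau} \dd\tau }
    = \abs{ \frac{1}{2\pi} \int_\kappa^\infty I(u) \rme^{-ut} \dd u }
    \leq \frac{\rme^{-\kappa t}}{2t}, \qquad t > 0,
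\]
uniformly in $x_0$ and $y_0$. With $\Re y_0 = e$, this yields
$M(0,(1+t)e) \leq -\kappa t + O(\log t)$. So $h(0,e) \leq -\kappa < \ell\cdot e$, a contradiction
which proves the claim.

For each $n$, apply the claim with $\eta = \delta_n/n$ and pick one of the resulting $t$ so large
that $r_n := \delta_n t \geq \max\{n,\abs{y_0}\}$. By \eqref{eq:tubeupper}, Lemma \ref{lem:core}
applies to $F$ with $c_n = (x_0,y_0+te)$ and $\epsilon_n = 1/n$. Thus $\Gamma$ is not transversal.
\end{proof}

\section{Signals on the real line}
\label{sec:line}

\subsection{Reconstruction of signals with one-sided spectrum}
\label{ssec:main}

Our assumption on the window concerns only large positive frequencies. Below these, $\hat\phi$ may
be any square-integrable function.

\begin{definition}\label{def:tail}
A window $\phi \in L^2(\bbR)$ has a \emph{regular tail} if there are $T \in \bbR$ and
$c \in \bbC\setminus\{0\}$ such that $\hat\phi = c\,\rme^{-\psi}$ on $(T,\infty)$, where
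\begin{enumerate}
    \item $\psi$ is real and convex on $(T,\infty)$, and $\psi'(\xi) \to \infty$ as
    $\xi \to \infty$;
    \item $\psi$ extends holomorphically to a sector $\abs{\arg(\zeta - T)} < \theta$, with
    $0 < \theta < \pi/2$, in which $\psi''$ is bounded.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Let $\phi \in L^2(\bbR)$ have a regular tail and let $\Gamma \subset \bbR^2$. Suppose that either
\begin{enumerate}
    \item[(a)] $\Omega = [b,\infty)$ for some $b \in \bbR$, and $\Gamma$ is transversal, or
    \item[(b)] $\Omega = [-B,B]$ for some $B > 0$, and $\Gamma$ is $4\pi B$-transversal.
\end{enumerate}
If $K \in L^2(\Omega\times\Omega)$ and $\calS_\phi K = 0$ on $\Gamma$, then $K = 0$. In particular,
the following are equivalent for $f,g \in \PW_\Omega$:
\begin{enumerate}
    \item $f = \rme^{\rmi\alpha} g$ for some $\alpha \in \bbR$.
    \item $\abs{\calV_\phi f} = \abs{\calV_\phi g}$ on $\Gamma$.
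\end{enumerate}
\end{theorem}

\begin{proof}
Translating $\hat\phi$, or translating $K$ along the diagonal, only translates $\calS_\phi K$ in
frequency. We may therefore assume that $\Omega = [0,\infty)$ or $\Omega = [0,2B]$, that $T < 0$
and that $\psi' \geq 1$ on $[0,\infty)$. We may also take $c = 1$. Let $A \geq 1$ bound
$\abs{\psi''}$ in the sector. For $x \in \bbR$ and $y \geq 0$,
\[
    S(x,y) := \calS_\phi K(x,-y)
    = \iint K(\xi,\eta)\, \rme^{2\pi\rmi x(\xi-\eta)}\, \rme^{-\psi(y+\xi)-\psi(y+\eta)} \dd\xi\dd\eta .
\]
Suppose that $K \neq 0$, and let $L \geq 0$ be the minimum of $(\xi+\eta)/2$ on the essential
support of $K$. We will apply Lemma \ref{lem:core} to
\[
    F(x,y) := S(x,y)\, \rme^{2\psi(y+L)}.
\]
Below, $C$ denotes constants which do not depend on $x$, $y$, $Y$ or $\tau$.

\vspace{5pt}
\noindent
\emph{Step 1: the upper bound.} Put $\delta := \min\{\frac{\sin\theta}{2A}, \frac{1}{16\pi}\}$ and
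$M := 16L+1$. Let $\sigma := 2\pi M$ in case (a) and $\sigma := 4\pi B$ in case (b). We claim that,
for large $Y$ and $p := \psi'(Y)$, the function $F$ extends holomorphically with
\begin{equation}\label{eq:upper}
    \abs{F(x,y)} \leq C\rme^{\sigma\abs{\Im x}}, \qquad \abs{\Im x} < \delta p, \quad \abs{y-Y} < \delta p.
\end{equation}
For large $Y$, we have $2AL \leq p \leq 2AY$. The disc $\abs{y-Y} < \delta p$ and its translates to
the right then lie in the sector. For $y$ in this disc and $t \geq 0$, we have
$\abs{\psi'(y+t) - \psi'(Y+t)} \leq p/2$, and so
\[
    \Re\psi'(y+t) \geq p/2 \quad (t \geq 0), \qquad \abs{\psi'(y+t)} \leq 2p \quad (0 \leq t \leq L).
\]
The integrand defining $F$ has modulus at most
$\abs{K(\xi,\eta)} \exp(2\pi\abs{\Im x}\abs{\xi-\eta} - Q)$, where
\[
    Q := \Re\left( \psi(y+\xi) + \psi(y+\eta) - 2\psi(y+L) \right).
\]
If $\xi+\eta \geq M$, then $Q \geq \frac{p}{2}(\xi+\eta) - 4pL \geq \frac{p}{4}(\xi+\eta)$, while
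$2\pi\abs{\Im x}\abs{\xi-\eta} \leq \frac{p}{8}(\xi+\eta)$. On this region the integrand is
dominated by the integrable function $\abs{K}\rme^{-(\xi+\eta)/8}$. If
$2L \leq \xi+\eta \leq M$, then Taylor's formula at $y+L$ gives
\[
    Q \geq (\xi+\eta-2L)\Re\psi'(y+L) - AM^2 \geq -AM^2,
\]
and $2\pi\abs{\xi-\eta} \leq \sigma$ on the support of $K$. These two estimates prove both the
holomorphy and \eqref{eq:upper}.

\vspace{5pt}
\noindent
\emph{Step 2: the lower bound.} We claim that for every $\ell > L$, the function
$S(x,y)\rme^{2\psi(y+\ell)}$ is unbounded on $\bbR\times[0,\infty)$. Assume the contrary. We use
the coordinates $s = \xi-\eta$ and $m = (\xi+\eta)/2$. For $m \geq \ell$, convexity gives
\[
    \psi(y+\xi) + \psi(y+\eta) \geq 2\psi(y+m) \geq 2\psi(y+\ell) + 2(m-\ell).
\]
So the region $m \geq \ell$ contributes at most $C\rme^{-2\psi(y+\ell)}$ to $\abs{S}$. Let $k(s,m)$
be the restriction of $K$ to $m < \ell$. It is a non-zero integrable function supported in
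$\abs{s} \leq 2m \leq 2\ell$, and
\begin{equation}\label{eq:small}
    \abs{ \iint k(s,m)\, \rme^{2\pi\rmi xs}\, \rme^{-2\psi(y+m) - q(s,y+m)} \dd s\dd m }
    \leq C\rme^{-2\psi(y+\ell)}, \qquad x \in \bbR,\ y \geq 0,
\end{equation}
where $q(s,u) := \psi(u+\frac{s}{2}) + \psi(u-\frac{s}{2}) - 2\psi(u)$. For $\abs{s} \leq 2\ell$
and $u \geq \abs{s}/2$, we have $0 \leq q \leq A\ell^2$ and $\abs{\partial_s q} \leq A\ell$. For
$\tau > 0$ and $\abs{s} \leq 2\ell$, define
\[
    Z(\tau) := \int_\ell^\infty \rme^{\tau u - 2\psi(u)} \dd u, \qquad
    R_\tau(s) := \frac{1}{Z(\tau)} \int_\ell^\infty \rme^{\tau u - 2\psi(u)} \rme^{-q(s,u)} \dd u.
\]
The integrals converge because $\psi' \to \infty$, and integration over $[2\ell,2\ell+1]$ shows
that $Z(\tau) \geq \rme^{2\ell\tau}/C$. Multiply \eqref{eq:small} by $\rme^{\tau y}/Z(\tau)$,
integrate over $y \geq 0$ and substitute $u = y+m$. The right-hand side becomes
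$C\rme^{-\ell\tau}$. On the left, the range $m \leq u \leq \ell$ contributes at most
$C\rme^{\ell\tau}/Z(\tau) \leq C\rme^{-\ell\tau}$. We arrive at
\begin{equation}\label{eq:laplace}
    \abs{ \iint k(s,m)\, \rme^{2\pi\rmi xs}\, \rme^{-\tau m} R_\tau(s) \dd s\dd m }
    \leq C\rme^{-\ell\tau}, \qquad x \in \bbR,\ \tau > 0.
\end{equation}

Next we remove $R_\tau$. As an average of the functions $\rme^{-q(\cdot,u)}$, it takes values in
$[\rme^{-A\ell^2},1]$ and has Lipschitz constant at most $A\ell$. So $1/R_\tau$ extends to a
function supported in $[-2\ell-1,2\ell+1]$ whose Sobolev $H^1$-norm is bounded uniformly in $\tau$.
Consequently, $1/R_\tau(s) = \int h_\tau(t)\rme^{2\pi\rmi ts}\dd t$ for $\abs{s} \leq 2\ell$, with
$\norm{h_\tau}_1 \leq C$. Replace $x$ by $x+t$ in \eqref{eq:laplace} and integrate against
$h_\tau(t)$. This shows that, for each $x \in \bbR$, the entire function
\[
    E_x(\tau) := \iint k(s,m)\, \rme^{2\pi\rmi xs}\, \rme^{\tau(\ell-m)} \dd s\dd m
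\]
is bounded on the positive axis. We conclude as in the classical theorem on bounded moments
\cite{Mikusinski}. The function $E_x$ has exponential type and is bounded for $\Re\tau \leq 0$, so
it is bounded by Theorem \ref{thm:pl}. It tends to zero as $\tau \to -\infty$, so it vanishes
identically. Taking $\tau$ imaginary, we see that the Fourier transform of $k$ is zero. This
contradiction proves the claim.

\vspace{5pt}
\noindent
\emph{Step 3: conclusion.} Since $S$ is bounded, Step 2 provides $x_n \in \bbR$ and
$Y_n \to \infty$ with $\abs{S(x_n,Y_n)} \geq \rme^{-2\psi(Y_n+L+1/n)}$. Put $p_n := \psi'(Y_n)$ and
$r_n := \delta p_n$, so that $r_n \to \infty$. Then
\[
    \log\abs{F(x_n,Y_n)} \geq -\tfrac{2}{n}\,\psi'(Y_n+L+1) \geq -\tfrac{2}{n}\left( p_n + A(L+1) \right).
\]
The right-hand side is $o(r_n)$, and so is the logarithm of the constant in \eqref{eq:upper}. Lemma
\ref{lem:core}, with $c_n = (x_n,Y_n)$, shows that the reflection of $\Gamma$ in the time axis is
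not $\sigma$-transversal. This contradicts the assumption on $\Gamma$.
\end{proof}

\noindent
The time projection of a lattice in $\bbR^2$ is dense exactly when it is a group of rank two, that
is, when no non-zero lattice point lies on the frequency axis $\{0\}\times\bbR$. With Lemma
\ref{lem:criteria}, we obtain the following.

\begin{corollary}\label{cor:lattice}
Let $\phi \in L^2(\bbR)$ have a regular tail, and let $\Lambda \subset \bbR^2$ be a lattice, of any
density, with no non-zero point on the frequency axis. Then $\Lambda$ determines
$\PW_{[b,\infty)}$ for every $b \in \bbR$.
\end{corollary}

\begin{remark}
\begin{enumerate}
    \item The corollary applies to almost every lattice. An explicit example is
    $\{ a(j + \sqrt{2}\,n,\, n) : j,n \in \bbZ \}$, for any $a > 0$. One such lattice serves for
    all bandwidths at once. Dense projections of lattices play a related role in the universal
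    sampling theorem of Matei and Meyer \cite{MM10}.
    \item The proof only uses samples whose frequencies tend to $-\infty$. All samples above any
    fixed frequency may be discarded.
    \item By Lemma \ref{lem:criteria}, case (b) applies when the samples in each horizontal strip
    of some fixed height, pooled together, contain separated time coordinates at a uniform rate
    above $4B$. Twice the Nyquist rate thus appears as in \cite{AW21}, but it may be spread over as
    many frequencies as one likes. Theorem \ref{thm:classification} shows that $4B$ cannot be
    lowered.
    \item The Fourier transform rotates the time-frequency plane by a right angle. So if $\phi$
    itself has the form required of $\hat\phi$ in Definition \ref{def:tail}, then every lattice
    with no non-zero point on the \emph{time} axis determines all causal signals
    $f \in L^2([0,\infty))$ up to global phase.
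\end{enumerate}
\end{remark}

\noindent
Transversality asks that one simple obstruction be absent, for $\Gamma$ and for its limit sets.

\begin{example}
Let $\phi(t) = \rme^{-\pi t^2}$, and suppose that $0 \neq g \in \calB_\sigma$ vanishes on the time
projection of $\Gamma$. After multiplying $g$ by a sinc function, we may assume that
$g \in \PW_{[-b,b]}$ for some $b > 0$. The kernel
$K(\xi,\eta) = \rme^{\pi(\xi^2+\eta^2)}\, \hat g(\xi-\eta)\, \chi_{[b,b+1]}(\xi+\eta)$ is a
non-zero element of $L^2([0,\infty)^2)$. Its spectrogram is $g(x)$ times a function of $\omega$,
and hence vanishes on $\Gamma$.
\end{example}

\subsection{Reconstruction of bandlimited signals with slowly decaying tails}
\label{ssec:slow}

For bandlimited signals, fast decay of $\hat\phi$ can be traded for holomorphy in a half-plane.

\begin{theorem}\label{thm:slow}
Let $0 \neq \phi \in L^2(\bbR)$. Suppose that $\hat\phi$ is real-analytic on $\bbR$ and extends
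from some half-line $(T,\infty)$ to a bounded holomorphic function on $\Re\zeta > T$. Let
$\Gamma \subset \bbR^2$ be transversal and $B > 0$. If $K \in L^2([-B,B]^2)$ and
$\calS_\phi K = 0$ on $\Gamma$, then $K = 0$. In particular, $\Gamma$ determines $\PW_{[-B,B]}$.
\end{theorem}

\begin{proof}
The function $\overline{\hat\phi}$ has the bounded holomorphic extension
$\zeta \mapsto \overline{\hat\phi(\bar\zeta)}$. Hence
$G(x,y) := \rme^{-y} \calS_\phi K(x,-y-T-B)$ is holomorphic for $x \in \bbC$ and $\Re y > 0$, and
it is bounded where $4\pi B\abs{\Im x} < \Re y$. Theorem \ref{thm:tube} gives $G \equiv 0$. Since
$K$ has compact support, $\calS_\phi K$ is real-analytic in $\omega$, and so it vanishes
everywhere. Now apply Lemma \ref{lem:full}.
\end{proof}

\subsection{A bounded spectral gap is not enough}
\label{ssec:gap}

Corollary \ref{cor:lattice} assumes that the spectrum misses a half-line. For the Gaussian window,
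a missing interval of finite length never suffices. This strengthens the non-uniqueness theorem of
\cite{AW22}. As in \cite{AW22,GL22}, we use exponentials that are real on the lattice; the new
point is to create the gap.

\begin{theorem}\label{thm:gap}
Let $\phi(t) = \rme^{-\pi t^2}$, let $\Lambda \subset \bbR^2$ be any lattice and let $B > 0$. There
are $f_+, f_- \in L^2(\bbR)$, not equal up to global phase, such that $\hat f_+ = \hat f_- = 0$ on
$[-B,B]$ and $\abs{\calV_\phi f_+} = \abs{\calV_\phi f_-}$ on $\Lambda$.
\end{theorem}

\begin{proof}
We identify $(x,\omega)$ with $z = x - \rmi\omega$. Then
\begin{equation}\label{eq:gabor}
    \abs{\calV_\phi f(x,\omega)} = \rme^{-\pi\abs{\omega}^2}\abs{U_f(z)}, \qquad
    U_f(z) := \int \hat f(\xi)\, \rme^{-\pi\abs{\xi}^2} \rme^{2\pi\rmi\xi\cdot z} \dd\xi .
\end{equation}
The pairs $(a,\nu) \in \bbR^2$ for which $\rme^{(2a + 2\pi\rmi\nu)z}$ is real on $\Lambda$ form a
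lattice. Let $\rho$ be its covering radius, and let $D \geq 2\rho+1$. Given $N \in \bbR$, choose
for each $n \in \bbZ$ a point $(a_n,\nu_n)$ of this lattice within distance $\rho$ of $(nD,N)$, and
set
\[
    \Theta_N(z) := \sum_{n\in\bbZ} \rme^{-(z-a_n)^2} \rme^{2\pi\rmi\nu_n z}, \qquad
    \theta_N(z) := \rme^{-2\pi\rmi Nz}\, \Theta_N(z).
\]
Then $\rme^{z^2}\Theta_N(z)$ is real on $\Lambda$. Moreover,
$\abs{\theta_N(x+\rmi y)} \leq C\rme^{y^2 + 2\pi\rho\abs{y}}$ with $C$ independent of $N$, so
$\theta_N$ and $\theta_N'$ are bounded on $\bbR$ uniformly in $N$. Fix $D$ so large that
$\abs{\theta_N} \geq 1/2$ on the intervals $[a_n - \frac12, a_n + \frac12]$, whatever the value of
$N$. By Theorem \ref{thm:ls} and the bound $\norm{w'}_2 \leq 2\pi B\norm{w}_2$, there are
$c,C > 0$, independent of $N$, such that
\begin{equation}\label{eq:theta}
    \lVert \overline{\theta_N}\, w \rVert_2 \geq c\norm{w}_2, \qquad
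    \lVert (\overline{\theta_N}\, w)' \rVert_2 \leq C\norm{w}_2, \qquad w \in \PW_{[-B,B]}.
\end{equation}

For $N > 2$ and $w = (w_1,w_2) \in \PW_{[-B,B]} \oplus \PW_{[-B,B]}$, define
$Jw := \overline{\Theta_N}\, w_1 + \overline{\Theta_{-N}}\, w_2 \in L^2(\bbR)$. By the second
estimate in \eqref{eq:theta}, the two summands have their spectra in $[-\frac{3N}{2},-\frac{N}{2}]$
and $[\frac{N}{2},\frac{3N}{2}]$, respectively, up to errors of norm $C\norm{w}/N$. Let $P$ and
$P_0$ be the orthogonal projections onto $\PW_{[-2N,2N]}$ and $\PW_{[-1,1]}$. Using also the first
estimate, we can fix $N$ so large that
\[
    \norm{PJw}_2 \geq \tfrac{c}{2}\norm{w} \qquad \mbox{and} \qquad \norm{P_0Jw}_2 \leq \tfrac{c}{4}\norm{w}
\]
for all $w$. Every $v$ in the closure of the range of $PJ$ then satisfies
$\norm{P_0v}_2 \leq \frac12\norm{v}_2$. So this range is not dense in $\PW_{[-2N,2N]}$, and there
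is a non-zero $h \in \PW_{[-2N,2N]}$ orthogonal to the range of $J$. This means that the Fourier
transforms of $h\Theta_N$ and $h\Theta_{-N}$ vanish on $[-B,B]$.

The entire functions $U_\pm := h\,(\Theta_N \pm \rmi\Theta_{-N})$ satisfy
\[
    \int_\bbR \lvert \hat U_\pm(\xi) \rvert^2 \rme^{-4\pi\xi y} \dd\xi
    = \norm{U_\pm(\cdot + \rmi y)}_2^2 \leq C\rme^{2y^2 + C\abs{y}}, \qquad y \in \bbR,
\]
where $C$ now depends on $N$ and $h$. Integrating against $\rme^{-2\pi y^2}\dd y$ shows that
$\hat f_\pm(\xi) := \rme^{\pi\xi^2}\hat U_\pm(\xi)$ is square-integrable. It vanishes on $[-B,B]$,
and $U_{f_\pm} = U_\pm$. On $\Lambda$, the numbers $\rme^{z^2}(\Theta_N \pm \rmi\Theta_{-N})$ are
complex conjugates of each other, so $\abs{U_+} = \abs{U_-}$ there. Finally, if $f_+$ were a
multiple of $f_-$, then $\Theta_N$ and $\Theta_{-N}$ would be linearly dependent, contrary to the
injectivity of $J$.
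\end{proof}

\noindent
Combining this with Corollary \ref{cor:lattice} and its mirror image under $t \mapsto -t$, we get a
dichotomy.

\begin{corollary}
Let $\phi(t) = \rme^{-\pi t^2}$, and let $\Omega \subset \bbR$ be a finite union of bounded or
unbounded intervals. Then, the following are equivalent:
\begin{enumerate}
    \item Some lattice determines $\PW_\Omega$.
    \item Every lattice with no non-zero point on the frequency axis determines $\PW_\Omega$.
    \item $\Omega$ is bounded from below or from above.
\end{enumerate}
\end{corollary}

\section{Signals of several variables}
\label{sec:several}

\subsection{Reconstruction with polynomial multiples of the Gaussian}
\label{ssec:hermite}

In $\bbR^d$, the role of the half-line is played by convex sets that contain no line. These include
all bounded convex sets, orthants and light cones.

\begin{theorem}\label{thm:several}
Let $\phi$ be a non-zero polynomial multiple of $\rme^{-\pi\abs{t}^2}$ on $\bbR^d$. Let
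$\Omega \subset \bbR^d$ be a non-empty open convex set containing no line, and let
$K \in L^2(\Omega\times\Omega)$.
\begin{enumerate}
    \item If $\calS_\phi K$ vanishes on a transversal set $\Gamma \subset \bbR^d\times\bbR^d$, then
    $K = 0$.
    \item If $\calS_\phi K$ vanishes on an arbitrary lattice $\Lambda$, then it vanishes on
    $X\times\bbR^d$, where $X$ is the closure of the time projection of $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
After translating $\Omega$, there are a unit vector $e$ and $c > 0$ with
$e\cdot\xi \geq c\abs{\xi}$ on $\Omega$ (see Appendix \ref{app:convex}). The translation shifts the
sampling set in frequency, which does not affect the arguments below. The open convex cone
\[
    \calC_0 := \{ b \in \bbR^d : \abs{b - te} < ct \mbox{ for some } t > 0 \}
\]
satisfies $b\cdot\xi \geq 0$ for $b \in \calC_0$ and $\xi \in \Omega$. Let
$\calC := \{(a,b) : b \pm a \in \calC_0\}$.

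Write $\hat\phi(\xi) = m(\xi)\rme^{-\pi\abs{\xi}^2}$ with a polynomial $m$, and let $m^*$ be the
polynomial with the conjugate coefficients. For real $x$ and $y$, the function
$\rme^{2\pi\abs{y}^2}\calS_\phi K(x,-y)$ equals
\[
    G_0(x,y) := \iint K(\xi,\eta)\, \rme^{-\pi(\abs{\xi}^2+\abs{\eta}^2)}\, m^*(\xi+y)\, m(\eta+y)\,
    \rme^{-2\pi\xi\cdot(y-\rmi x)}\, \rme^{-2\pi\eta\cdot(y+\rmi x)} \dd\xi\dd\eta .
\]
This is an entire function. For $(\Im x,\Re y) \in \calC$, the last two factors have modulus at
most one, so $\abs{G_0} \leq C(1+\abs{y})^N$ with $N = 2\deg m$. Choose linearly independent
$\xi_1,\dots,\xi_d \in \Omega$. As $\Re(\xi_j\cdot y) \geq 0$, we have
$\abs{1+\xi_j\cdot y} \geq \max\{1,\abs{\xi_j\cdot y}\}$. Hence
\[
    G(x,y) := G_0(x,y) \prod_{j=1}^d (1+\xi_j\cdot y)^{-N}
\]
is bounded and holomorphic for $(\Im x,\Re y) \in \calC$. In the first case, Theorem \ref{thm:tube}
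gives $G \equiv 0$. So $\calS_\phi K \equiv 0$, and $K = 0$ by Lemma \ref{lem:full}.

In the second case, let $V$ be the identity component of the closed subgroup $X$ of $\bbR^d$. It is
a linear subspace, of dimension $k$ say, and it is open in $X$. So the time projection of $\Lambda$
meets every coset of $V$ in $X$ in a dense subset. Put
$\Lambda_0 := \Lambda \cap (V\times\bbR^d)$. Then $\Lambda/\Lambda_0 \cong X/V$ is a discrete
subgroup of $\bbR^d/V$ and has rank at most $d-k$. Thus $\Lambda_0$ has rank at least $k+d$, and it
is a lattice in $V\times\bbR^d$ with dense time projection. For $(x_1,\omega_1) \in \Lambda$,
consider $G(x_1+x,y)$ with $x$ in the complexification of $V$. This function vanishes on a
reflected translate of $\Lambda_0$, which is transversal by Lemma \ref{lem:criteria}. By Theorem
\ref{thm:tube}, it is zero. Since $G_0$ is entire, $\calS_\phi K$ vanishes on
$(x_1+V)\times\bbR^d$, and these sets cover $X\times\bbR^d$.
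\end{proof}

\subsection{Classification of lattices for the Gaussian window}
\label{ssec:classification}

For the Gaussian and convex spectra without lines, we can now say exactly which lattices allow for
phase retrieval.

\begin{theorem}\label{thm:classification}
Let $\phi(t) = \rme^{-\pi\abs{t}^2}$, let $\Omega \subset \bbR^d$ be a non-empty open convex set
containing no line, and let $\Lambda \subset \bbR^{2d}$ be a lattice. Then, the following are
equivalent:
\begin{enumerate}
    \item $\Lambda$ determines $\PW_\Omega$.
    \item The map $K \mapsto \calS_\phi K|_\Lambda$ is injective on $L^2(\Omega\times\Omega)$.
    \item There is no non-zero $\nu \in \Omega - \Omega$ such that $2\nu\cdot x \in \bbZ$ for all
    $(x,\omega) \in \Lambda$.
\end{enumerate}
The third statement implies the first two for every non-zero polynomial multiple of the Gaussian.
\end{theorem}

\begin{proof}
We have seen that 2 implies 1. Assume 3, let $\phi$ be a non-zero polynomial multiple of the
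Gaussian, and let $K \in L^2(\Omega\times\Omega)$ satisfy $\calS_\phi K = 0$ on $\Lambda$. By
Theorem \ref{thm:several}, $\calS_\phi K = 0$ on $X\times\bbR^d$. The annihilator
$X^\perp := \{\mu : \mu\cdot x \in \bbZ \mbox{ for all } x \in X\}$ is discrete because $X$ spans
$\bbR^d$, and the dual group of $\bbR^d/X^\perp$ is $X$. Fix $\omega$. By \eqref{eq:slices}, the
periodisation $\sum_{\mu\in X^\perp} k_\omega(\cdot+\mu) \in L^1(\bbR^d/X^\perp)$ has vanishing
Fourier transform, so it is zero. The function $k_\omega$ vanishes outside the symmetric convex set
$\Omega-\Omega$, whose difference set $2(\Omega-\Omega)$ contains no non-zero element of $X^\perp$
by 3. So the terms of the periodisation do not overlap, and $k_\omega = 0$. Thus
$\calS_\phi K \equiv 0$, and Lemma \ref{lem:full} yields 2.

If 3 fails for some $\nu$, we use the construction of \cite{AW22}. Choose a non-zero
$\beta \in C_c^\infty(\bbR^d)$ such that $\supp\beta$ and $\nu+\supp\beta$ are disjoint subsets of
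$\Omega$, and put
\[
    \hat f_\pm(\xi) := \rme^{\pi\abs{\xi}^2}\left( \beta(\xi) \pm \rmi\beta(\xi-\nu) \right).
\]
These functions lie in $\PW_\Omega$ and are linearly independent. Formula \eqref{eq:gabor} holds in
every dimension, and $U_{f_\pm}(z) = (1 \pm \rmi\rme^{2\pi\rmi\nu\cdot z})H(z)$ with a common
factor $H$. The number $\rme^{2\pi\rmi\nu\cdot z} = \rme^{2\pi\nu\cdot\omega}\rme^{2\pi\rmi\nu\cdot x}$
is real on $\Lambda$. Hence $\abs{\calV_\phi f_+} = \abs{\calV_\phi f_-}$ on $\Lambda$, and 1
fails.
\end{proof}

\begin{remark}
\begin{enumerate}
    \item Almost every lattice has dense time projection, and then 3 holds for all $\Omega$. If
    $\Omega$ is a cone, then $\Omega-\Omega = \bbR^d$ and a dense time projection is also
    necessary. In particular, the condition on the lattice in Corollary \ref{cor:lattice} is
    necessary for the Gaussian.
    \item For $d = 1$ and the Gaussian, a lattice determines $\PW_{[-B,B]}$ exactly when its time
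    projection is either dense or equal to $a\bbZ$ with $0 < a \leq \frac{1}{4B}$. The rectangular
    lattices of \cite{GL23,W21} belong to the second family.
\end{enumerate}
\end{remark}

\section{Examples}
\label{sec:examples}

The Gaussian has a regular tail with $\psi(\xi) = \pi\xi^2$. The Fourier transform of the Hermite
function $H_n$ is a constant multiple of $h_n(\xi)\rme^{-\pi\xi^2}$, where $h_n$ is a real monic
polynomial. To the right of all zeros of $h_n$, we have $\psi(\zeta) = \pi\zeta^2 - \log h_n(\zeta)$
and $\psi''(\zeta) = 2\pi + O(\abs{\zeta}^{-2})$. So every Hermite function has a regular tail. For
these windows, \cite{AW21} recovers real bandlimited signals from samples at a rate proportional to
the bandwidth. Corollary \ref{cor:lattice} recovers all complex signals with spectrum bounded from
below from one fixed lattice.

\vspace{5pt}
\noindent
Theorem \ref{thm:main} does not depend on any Gaussian structure. It applies to the symmetric
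stable densities, for which $\hat\phi(\xi) = \rme^{-\abs{\xi}^p}$, when $1 < p \leq 2$. Since
$\hat\phi$ is unrestricted on $(-\infty,T)$, the windows with a regular tail are in fact dense in
$L^2(\bbR)$. Theorem \ref{thm:slow}, which concerns bandlimited signals, applies to the hyperbolic
secant and to all non-zero windows with a rational Fourier transform, such as $\rme^{-\abs{t}}$ and
the gammatone envelopes $t^n\rme^{-t}\chi_{[0,\infty)}(t)$. Compactly supported windows are not
covered by our results.

\vspace{5pt}
\noindent
Lastly, the Poisson kernel shows that the assumption $\psi' \to \infty$ cannot be dropped from
Corollary \ref{cor:lattice}.

\begin{example}
Let $\hat\phi(\xi) = \rme^{-\abs{\xi}}$ and let $\Lambda_0 \subset \bbR^2$ be any lattice. We claim
that $\Lambda := a\Lambda_0$ does not determine $\PW_{[0,\infty)}$ if $a$ is large.

Choose $\beta \neq 0$ such that $\hat\beta$ is smooth, non-negative and supported in $[1,2]$. Then
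$\calV_\phi\beta(0,0) > 0$, and two integrations by parts give
$\abs{\calV_\phi\beta(x,\omega)} \leq C\rme^{-\abs{\omega}}(1+x^2)^{-1}$. Let $\Lambda^+$ be the
set of points of $\frac12\Lambda$ with positive frequency, and let $\beta_\mu$ be the
time-frequency shift of $\beta$ by $\mu$. The entries of the matrix
$(\calV_\phi\beta_\mu(\lambda))_{\lambda,\mu\in\Lambda^+}$ have modulus
$\abs{\calV_\phi\beta(\lambda-\mu)}$. For large $a$, this matrix is invertible on
$\ell^1(\Lambda^+)$ by a Neumann series. So there is an absolutely convergent sum
$u = \sum_{\mu\in\Lambda^+} c_\mu\beta_\mu \in \PW_{[1,\infty)}$ such that $\calV_\phi u$ equals
one at some point of $\Lambda^+\setminus\Lambda$ and vanishes on $\Lambda^+\cap\Lambda$. Define
$v \in \PW_{[0,\infty)}$ by
\[
    \hat v(\xi) := \tfrac12\left( \rme\,\hat u(\xi-1) + \rme^{-1}\hat u(\xi+1) \right).
\]
For $\omega \leq 0$ and $\xi \geq 0$, we have $\hat\phi(\xi-\omega) = \rme^{\omega-\xi}$. It
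follows that $\calV_\phi v(x,\omega) = \cos(2\pi x)\,\calV_\phi u(x,\omega)$ for $\omega \leq 0$.
In particular, $u$ and $v$ are linearly independent, and $u+\rmi v$ and $u-\rmi v$ have the same
STFT magnitudes for $\omega \leq 0$. At the remaining points of $\Lambda$, both magnitudes equal
$\abs{\calV_\phi v}$.
\end{example}

\appendix

\section{Uniqueness from unsampled spectrograms}
\label{app:full}

\begin{proof}[Proof of Lemma \ref{lem:full}]
Put $K_s(\xi) := K(\xi,\xi-s)$ and $P_s(\xi) := \overline{\hat\phi(-\xi)}\,\hat\phi(-\xi-s)$. Then
$K_s \in L^2(\bbR^d)$ for almost every $s$, and $P_s$ is a non-zero element of $L^1(\bbR^d)$ for
every $s$. By \eqref{eq:slices}, $k_\omega(s) = (K_s * P_s)(\omega)$ vanishes for every $\omega$
and almost every $s$. Fubini's theorem and the convolution theorem give
$\widehat{K_s}\,\widehat{P_s} = 0$ for almost every $s$. In the first case, $\widehat{P_s}$ is a
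non-zero entire function. In the second case, $\widehat{K_s}$ is entire and $\widehat{P_s}$ is
non-zero on an open set. Either way, $K_s = 0$ for almost every $s$.
\end{proof}

\section{Convex sets without lines}
\label{app:convex}

Let $\Omega \subset \bbR^d$ be a non-empty open convex set containing no line. Its recession cone
is closed and contains no line \cite[\S 8]{Rockafellar}, so there is a unit vector $e$ with
$e\cdot v > 0$ for all non-zero $v$ in this cone. Every limit of directions $\xi_n/\abs{\xi_n}$,
with $\xi_n \in \Omega$ and $\abs{\xi_n} \to \infty$, belongs to the recession cone. By
compactness, there are $c \in (0,1)$ and $C \geq 0$ such that $e\cdot\xi \geq c\abs{\xi} - C$ on
$\Omega$. With $t := C/(1-c)$, we obtain
\[
    e\cdot(\xi+te) \geq c\abs{\xi} + ct \geq c\abs{\xi+te}, \qquad \xi \in \Omega.
\]
So $\Omega+te$ has the property used in the proof of Theorem \ref{thm:several}.

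\begin{thebibliography}{99}

\bibitem{AW21} R.~Alaifari and M.~Wellershoff, \emph{Uniqueness of STFT phase retrieval for
bandlimited functions}, Appl. Comput. Harmon. Anal. 50 (2021), 34--48; arXiv:2006.10579.

\bibitem{AW22} R.~Alaifari and M.~Wellershoff, \emph{Phase retrieval from sampled Gabor transform
magnitudes: counterexamples}, arXiv:2010.01078.

\bibitem{Beurling} A.~Beurling, \emph{Balayage of Fourier--Stieltjes transforms}, in: The Collected
Works of Arne Beurling, Vol.~2, Birkh\"auser, 1989.

\bibitem{DGLT26} J.~de Dios Pont, J.~Greilhuber, L.~Liehr and M.~A.~Taylor, \emph{Phase retrieval
from a uniformly discrete point set}, arXiv:2609.28341.

\bibitem{GL22} P.~Grohs and L.~Liehr, \emph{On foundational discretization barriers in STFT phase
retrieval}, arXiv:2111.02227.

\bibitem{GL23} P.~Grohs and L.~Liehr, \emph{Injectivity of Gabor phase retrieval from lattice
measurements}, arXiv:2008.07238.

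\bibitem{GLR23} P.~Grohs, L.~Liehr and M.~Rathmair, \emph{Phase retrieval in Fock space and
perturbation of Liouville sets}, arXiv:2308.00385.

\bibitem{GLS22} P.~Grohs, L.~Liehr and I.~Shafkulovska, \emph{From completeness of discrete
translates to phaseless sampling of the short-time Fourier transform}, arXiv:2211.05687.

\bibitem{Kovrijkine} O.~Kovrijkine, \emph{Some results related to the Logvinenko--Sereda theorem},
Proc. Amer. Math. Soc. 129 (2001), 3037--3047.

\bibitem{Levin} B.~Ya.~Levin, \emph{Lectures on Entire Functions}, American Mathematical Society,
1996.

\bibitem{MM10} B.~Matei and Y.~Meyer, \emph{Simple quasicrystals are sets of stable sampling},
Complex Var. Elliptic Equ. 55 (2010), 947--964.

\bibitem{Mikusinski} J.~Mikusi\'nski, \emph{Operational Calculus}, Pergamon Press, 1959.

\bibitem{Rockafellar} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

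\bibitem{W21} M.~Wellershoff, \emph{Injectivity of sampled Gabor phase retrieval in spaces with
general integrability conditions}, arXiv:2112.10136.

\bibitem{W22} M.~Wellershoff, \emph{Sampling at twice the Nyquist rate in two frequency bins
guarantees uniqueness in Gabor phase retrieval}, arXiv:2206.03946.

\bibitem{W25} M.~Wellershoff, \emph{On a dense set of functions determined by sampled Gabor
magnitude}, arXiv:2507.14556.

\end{thebibliography}

\end{document}
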